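# Fast physics-informed regression when the equation is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A known partial differential equation can lower the risk of regression over a Sobolev ball of order $s$, in dimension $d\ge2$, from $n^{-2s/(2s+d)}$ to $n^{-2s/(2s+d-1)}$. We show that this gain can be obtained in nearly linear time without knowing the equation. We assume a design density bounded above and below and sub-Gaussian noise, and we count operations in exact arithmetic.

A first estimator thresholds windowed Fourier coefficients in $\mathcal O(n\log n)$ operations. It attains the faster rate, up to logarithms, for solutions of every nonzero linear equation with constant coefficients, on Lipschitz domains and for every integer $s>d/2$. A second estimator does the same on the cube, in $\mathcal O(n)$ operations, for an arbitrary unknown smooth nonlinear equation whose linearization is of principal type. It requires $s$ to be known and to exceed a large threshold that depends only on $d$ and on the order of the equation.

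On the cube, the exponent is optimal even for a known constant-coefficient equation. Estimators that are linear in the responses cannot attain it, even for a wave equation with unknown speed.

## 1 Introduction

**Physics-informed kernel methods.** Penalizing the residual of a linear partial differential equation (PDE) yields a kernel method (Doumèche et al., 2024). Doumèche et al. (2025) made this method scalable with fast Fourier transforms, but gave no convergence rate for it. Doumèche (2026) showed that exact physics removes one dimension from the minimax rate. His upper bounds cover constant-coefficient equations that are either elliptic of order $r>d/2$ or hyperbolic of order at most two. Variable coefficients and nonlinear equations are covered there only by a lower bound. Related rates are given by Brogat-Motte et al. (2026) and Gogolashvili (2026). In all these works, the operator is an input of the algorithm.

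**Unknown equations.** In practice, the coefficients and even the form of the equation may be unknown. One can try to identify them (Rudy et al., 2017; He et al., 2022), but a single solution need not determine its equation. Wang (2026) gives polynomial-time estimators for two elliptic models with an unknown coefficient function. Adaptation to an unknown ordinary differential or difference equation is well understood (Goldenshluger and Nemirovski, 1997; Ostrovskii, 2024), and Juditsky and Nemirovski (2010) developed adaptive filters in several dimensions. We ask whether the dimension saved by a PDE can be recovered without knowing the PDE, at about the cost of reading the data.

**Contributions.** Under the assumptions of Section 2, the answer is positive in two settings.

Theorem 3.1 treats all linear equations with constant coefficients, of any type, and allows a modeling error. The estimator never searches over equations, because all their solutions are sparse in one family of windowed Fourier expansions. For harmonic functions and wavelets, a sparsity result of this kind is due to Dahlke and DeVore (1997).

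Theorem 4.1 treats an unknown smooth equation $F(x,(\partial^\alpha f)_{|\alpha|\le r})=0$ of principal type on the cube, for large $s$. No parametric form is assumed for $F$. The estimator tests simple linear laws on small cubes. It does not try to decide which of the accepted laws are true, or to make them agree across cubes. Instead, a convex program mixes all of them into a single penalty. This theorem is a complexity result, and its smoothness threshold is far too large for practical use.

Proposition 5.1 shows that the exponent is optimal, and that a kernel chosen before seeing the responses cannot attain it.

## 2 Common setting

### 2.1 Nonparametric regression

**General assumptions.** We observe four independent blocks of $n$ copies of a pair $(X,Y)$. The factor four affects only constants. We assume the following.

- (i) $X$ takes values in a Lipschitz domain $\Omega\subseteq(0,1)^d$, $d\ge2$, on which its density lies between $\kappa^{-1}$ and $\kappa$.
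- (ii) $Y=f^\star(X)+\varepsilon$, with $\mathbb E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.
- (iii) $\|f^\star\|_{H^s(\Omega)}\le B$ for an integer $s>d/2$.

The lower bound in (i) and the tail condition in (ii) are stronger than the assumptions of Doumèche et al. (2025). The density is unknown and need not be smooth.

**Notation.** Put
$$\ell=\log n,\qquad \tau=\ell/\sqrt n,\qquad \Lambda=n^{1/(2s+d-1)}.$$
The target rate is $\Lambda^{-2s}=\Lambda^{d-1}/n$. Since $2s\ge d+1$, we have $\Lambda\le n^{1/(2d)}$.

Norms without a subscript are Lebesgue $L^2$ norms, and $|\cdot|_{H^s}$ is the Sobolev seminorm. The symbol $\lesssim$ hides constants independent of $n$, and $n$ is always assumed large enough. An event has *overwhelming probability* if it fails with probability at most $e^{-c\ell^2}$. This property is preserved under polynomially many intersections. To *clip* a function is to truncate its values to $[-\ell,\ell]$. Arithmetic operations, integer parts and elementary functions have unit cost.

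### 2.2 Reduction to a grid

Let $q\ge s$ be an integer, and let $h$ be a negative power of two with $nh^d\ge\ell^2$. On each cell of the grid of mesh $h$, fit a polynomial of degree less than $q$ to one block of data by least squares. Take the minimum-norm solution if necessary. The result $y$, extended by zero outside the unit cube, costs $\mathcal O(n)$ operations. Let $\Omega_h$ be the union of the cells contained in $\Omega$.

**Proposition 2.1 (Grid estimator).** *Under (i)–(iii), one can write $y=f^\star+b+z$ on $\Omega_h$ so that, for each deterministic $g\in L^2(\Omega_h)$, with overwhelming probability,*
$$\|b\|\lesssim h^s,\qquad |\langle z,g\rangle|\le\tau\|g\|.$$

Let $K$ be a deterministic self-adjoint operator of rank at most $n$. Applying the proposition to its eigenfunctions gives, with overwhelming probability,
$$\|Kz\|^2\le\tau^2\operatorname{tr}K^2.\tag{1}$$

## 3 Linear equations with constant coefficients

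### 3.1 The estimator

The only parameter is an integer $q\ge s$. Take the smallest admissible $h$, compute $y$ from the first block, and put $\bar m=n^{2/(3d)}$.

Fix a window $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$, such that
$$\|\partial^\beta\chi\|_\infty\le(C|\beta|^2)^{|\beta|}\qquad(\beta\ne0).\tag{2}$$
The usual cutoff built from $e^{-1/t}$ has this property.

Let $Q$ be a dyadic cube with center $x_Q$ and side $\rho$, and let $2Q$ be its concentric double. For $k\in\mathbb Z^d$, define
$$e_k(x)=(2\rho)^{-d/2}e^{i\pi\langle k,x-x_Q\rangle/\rho},\qquad \theta_k(g)=\int g(x)\,\chi\Big(\frac{x-x_Q}\rho\Big)\overline{e_k(x)}\,dx.$$

**Local candidates.** Each dyadic cube $Q\subseteq[0,1]^d$ of side $\rho\ge h$ receives one or two candidates.

- The *polynomial candidate* is the least-squares polynomial of degree less than $q$, fitted to the observations of the first block that fall in $Q$.
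- If $\rho\ge1/\bar m$, the *Fourier candidate* is
$$\operatorname{Re}\sum_{\|k\|_\infty\le\bar m\rho}\Big(1-\frac{\tau}{|\theta_k(y)|}\Big)_+\theta_k(y)\,e_k.$$
It is evaluated by fast Fourier transforms (FFTs), as specified in Appendix A.2.

**Selection.** Consider the functions $g$ obtained by choosing a partition $\mathcal P$ into dyadic cubes and one clipped candidate on each cube. The estimator $\hat f_n$ minimizes, on the second block,
$$\frac1n\sum_j(Y_j-g(X_j))^2+\frac{\ell^3|\mathcal P|}n .$$
Soft thresholding and penalized dyadic partitions are classical (Donoho and Johnstone, 1994; Donoho, 1997). The procedure does not use $\Omega$, $\kappa$, $\sigma$, $B$, or any information on an equation.

### 3.2 Convergence rate

Let $\mathcal D=\sum_{|\alpha|\le r}a_\alpha\partial^\alpha$ be a nonzero operator with constant real coefficients. Its symbol is $P(\xi)=\sum a_\alpha(i\xi)^\alpha$. Put
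$$V(m,t)=\operatorname{vol}\{\xi\in\mathbb R^d:\|\xi\|_\infty\le m,\ |P(\xi)|\le t\}.$$

**Theorem 3.1 (Unknown linear equation).** *The estimator $\hat f_n$ is computed in $\mathcal O(n\log n)$ operations. Under (i)–(iii), for $n\ge n_0$ and every such $\mathcal D$ with $\|\mathcal Df^\star\|_{L^2(\Omega)}\le\delta$,*
$$\mathbb E\|\hat f_n-f^\star\|^2_{L^2(\mathbb P_X)}\le C\ell^{2d+2}\Big[n^{-\frac{2s}{2s+d-1}}+\inf_{m\ge1,\,t>0}\Big(m^{-2s}+\frac{\delta^2}{t^2}+\frac{V(m,t)}n\Big)\Big].$$
*The constants $C,n_0$ depend only on $d,r,s,q,\Omega,\kappa,\sigma,B$, and not on the coefficients of $\mathcal D$. In particular, if $\mathcal Df^\star=0$, the risk is at most $C\ell^{2d+2}n^{-2s/(2s+d-1)}$.*

**Imperfect physics.** Since $V(m,t)\le(2m)^d$, the estimator is never slower than the Sobolev rate, up to logarithms. For a fixed elliptic operator, $V(m,t)\lesssim1+t^{d/r}$, which gives the residual term $\delta^{2d/(2r+d)}n^{-2r/(2r+d)}$. For a fixed hyperbolic operator of order $r\le2$, $V(m,t)\lesssim1+tm^{d-r}\log(2m)$, which gives $(\delta/n)^{2s/(3s+d-r)}$ up to logarithms. These are the minimax terms found by Doumèche (2026) for a known operator.

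**Hidden variables.** Suppose that $f^\star$ is one component of a solution of a square constant-coefficient system whose determinant is not identically zero. Then the determinant annihilates $f^\star$. The theorem therefore applies even if the other components are never observed.

## 4 Nonlinear equations

### 4.1 Setting

Write $Jf=(\partial^\alpha f)_{|\alpha|\le r}$, with $r\ge1$. We add two assumptions.

- (iv) $\Omega=(0,1)^d$, and $F(x,Jf^\star(x))=0$ on $\Omega$ for an unknown real $C^\infty$ function $F(x,(\eta_\alpha)_{|\alpha|\le r})$.
- (v) The linearized operator is of principal type. That is, with
$$L=\sum_{|\alpha|\le r}a_\alpha(x)\partial^\alpha,\qquad a_\alpha(x)=\partial_{\eta_\alpha}F(x,Jf^\star(x)),\qquad p(x,\xi)=\sum_{|\alpha|=r}a_\alpha(x)\xi^\alpha,$$
one has $|\nabla_\xi p(x,\xi)|\ge c_0>0$ for $x\in\bar\Omega$ and $|\xi|=1$.

Condition (v) holds for first-order evolution equations, such as Hamilton–Jacobi equations. It also holds for second-order equations with an invertible leading matrix, including nonlinear elliptic equations and waves in an unknown smooth medium. It excludes parabolic equations.

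### 4.2 The estimator

The inputs are $r$ and $s$. Put $\gamma=1/(8(d+2r))$. Let $h$ and $\rho$ be the largest powers of two not exceeding $\Lambda^{-1-1/(2d)}$ and $\Lambda^{-\gamma}$, respectively. Compute grid estimators $y_0,\dots,y_3$ from the four blocks, with $q=s$.

Let $\mathcal V\subset H^s(\Omega)$ be the space of $C^{s-1}$ tensor-product splines of degree $s$ and mesh $h$, with the $L^2$ inner product. Its dimension is of order $\Lambda^{d+1/2}$.

**Pilot.** Compute the Sobolev kernel estimator
$$\hat f_0=\arg\min_{v\in\mathcal V}\ \|v-y_0\|^2+\lambda_0\|v\|^2_{H^s},\qquad\lambda_0=n^{-2s/(2s+d)}.$$
It remains to estimate $w^\star=f^\star-\hat f_0$.

**Local laws.** Let $Q$ range over the overlapping cubes of side $2\rho$ in $\bar\Omega$ whose corners lie in $\rho\mathbb Z^d$. A *law* on $Q$ is a differential operator $\mathcal L$ of order at most $r$ with polynomial coefficients. These polynomials in $x-x_Q$ have degree less than $(r+3)/\gamma$, and their coefficients lie in $\Lambda^{-r-3}\mathbb Z\cap[-\Lambda,\Lambda]$.

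Let $\mathcal G_Q$ be the space of functions on $Q$ that are polynomials in $(x,J\hat f_0(x))$ of degree less than $(s+3)/\gamma$. Its dimension is bounded independently of $n$. Define
$$R_{Q,\mathcal L}(w)=\min_{u\in\mathcal V|_Q,\ g\in\mathcal G_Q}\Big\{\|w-u\|^2_{L^2(Q)}+\Lambda^2\|\mathcal Lu-g\|^2_{L^2(Q)}+\Lambda^{-2s-1}\|u\|^2_{H^s(Q)}\Big\}.\tag{3}$$
This is a local physics-informed ridge regression. Its minimizer is $u=K_{Q,\mathcal L}w$, where $0\preceq K_{Q,\mathcal L}\preceq I$ on $L^2(Q)$, and
$$R_{Q,\mathcal L}(w)=\|w\|_{L^2(Q)}^2-\langle w,K_{Q,\mathcal L}w\rangle.$$

**Tests.** Discard the laws with $\operatorname{tr}K_{Q,\mathcal L}^2>\Lambda^{d-1/2}$. Give each remaining law the score
$$\Gamma_{Q,\mathcal L}=\langle y_1-\hat f_0,\ K_{Q,\mathcal L}(y_2-\hat f_0)\rangle.$$
Accept every law whose score is within $\Lambda^{-2s-1/5}$ of the largest score on its cube.

**Mixing.** For a probability vector $\omega$ on the accepted pairs $(Q,\mathcal L)$, define a self-adjoint operator on $\mathcal V$ by
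$$\langle v,M(\omega)v\rangle=\Lambda^{-2s}\|v\|_{H^s}^2+\Lambda^{1/5}\sum\omega_{Q,\mathcal L}\,R_{Q,\mathcal L}(v).$$
Put $\nu=\lceil\ell^2\rceil$. Choose $\hat\omega$ to minimize the convex function
$$\Psi(\omega)=\operatorname{tr}(I+M(\omega))^{-2\nu}$$
up to an additive error of $1$. With $\Pi$ the $L^2$ projection onto $\mathcal V$, the estimator $\hat f_n$ is the clipped version of
$$\hat f_0+(I+M(\hat\omega))^{-\nu}\,\Pi(y_3-\hat f_0).$$
If no law is accepted, return the clipped pilot.

### 4.3 Convergence rate

**Theorem 4.1 (Unknown nonlinear equation).** *There is $s_0=s_0(d,r)$ such that, for every integer $s\ge s_0$, this estimator is computed in $\mathcal O(n)$ operations. Under (i)–(v), for $n\ge n_0$,*
$$\mathbb E\|\hat f_n-f^\star\|^2_{L^2(\mathbb P_X)}\le C\ell^{2d+2}\,n^{-2s/(2s+d-1)}.$$
*The constants $C,n_0$ depend only on $d,r,s,\kappa,\sigma,B,c_0$ and on bounds for finitely many derivatives of $F$ on a compact set determined by $d,s,B$.*

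**Why false laws are harmless.** Every accepted law nearly fits $w^\star$, so every mixture has small bias. Among the mixtures is the one that puts equal weight on a discretization of $L$ on each cube. That mixture has effective dimension of order $\Lambda^{d-1}$, up to logarithms, and minimizing $\Psi$ does at least as well. The mixing step follows the idea of optimizing a linear estimator over an intersection of ellipsoids (Juditsky and Nemirovski, 2018).

**Role of the pilot.** The residual $w^\star$ exceeds the target accuracy by a factor of at most about $\Lambda^{1/2}$, whatever the value of $s$. The laws therefore need only a fixed polynomial precision. Their number is $\Lambda^{C(d,r)}$, which is less than $n$ for large $s$. This enumeration is what makes $s_0$ so large.

## 5 Lower bounds

**Proposition 5.1 (Optimality, and failure of fixed kernels).** *Let $\Omega=(0,1)^d$, let $X$ be uniform, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$. The following hold for large $n$.*

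*(a) Fix a real constant-coefficient operator $\mathcal D$ of positive order. Every estimator has worst-case risk at least $cn^{-2s/(2s+d-1)}$ over the solutions of $\mathcal Df^\star=0$ satisfying (iii), where $c>0$ may depend on $\mathcal D$.*

*(b) Consider the functions satisfying (iii) that solve $\partial_1^2f=a^2\sum_{j\ge2}\partial_j^2f$ for some $a\in[1,2]$. Over this class, every estimator that is linear in the responses, given the design, has worst-case risk at least $cn^{-2s/(2s+d)}$.*

By (a), the exponent in Theorems 3.1 and 4.1 is optimal. Part (b) applies to every physics-informed kernel estimator whose operator and parameters are chosen independently of the responses.

## Conclusion

In the two settings above, not knowing the equation costs at most logarithmic factors in risk, and the optimal exponent is reached in nearly linear time. We have not determined the optimal logarithmic factor or removed the lower bound on the design density. For nonlinear equations, the main open problem is to replace the enumeration of local laws by a procedure that works at moderate smoothness.

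## A Proofs

For large $n$, $\|f^\star\|_\infty\le\ell$. Clipping therefore does not increase the error, and the complement of an event of overwhelming probability contributes negligibly to the risk.

### A.1 Proof of Proposition 2.1

On a cell $Q\subset\Omega$, let $\phi$ be a vector of $L^2(Q)$-orthonormal polynomials spanning those of degree less than $q$, extended by zero. Put $G=n^{-1}\sum_j\phi(X_j)\phi(X_j)^\top$. Since $|\phi|^2\lesssim h^{-d}$, Bernstein's inequality, applied entrywise, gives $(2\kappa)^{-1}I\preceq G\preceq2\kappa I$ on all these cells with overwhelming probability. Condition on such a design.

Let $f^\star+b$ be the fit of the noiseless values and $z$ the fit of the noise. The fit reproduces polynomials, and it maps a bounded function $w$ to a polynomial of squared norm at most $Ch^d\|w\|_\infty^2$. By the Bramble–Hilbert lemma, $f^\star$ is uniformly within $Ch^{s-d/2}|f^\star|_{H^s(Q)}$ of a polynomial on $Q$. Summing over cells gives $\|b\|\lesssim h^s$.

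For real $g$, put $g_Q=\int g\phi$. Then $\langle z,g\rangle=\sum_jc_j\varepsilon_j$, where $c_j=n^{-1}g_Q^\top G^{-1}\phi(X_j)$ for $X_j\in Q$. Hence $\sum_jc_j^2\le2\kappa\|g\|^2/n$, and (ii) gives the tail bound. For complex $g$, treat the real and imaginary parts separately. ∎

### A.2 Proof of Theorem 3.1

**Complexity.** There are $\mathcal O(\ell)$ side lengths. For each of them, the polynomial fits cost $\mathcal O(n)$.

For the Fourier candidates we use the Taylor form of the non-uniform FFT (Anderson and Dahleh, 1996). Note that $h\bar m\le n^{-1/(4d)}$. In the definition of $\theta_k(y)$, replace the windowed exponential on each cell by its Taylor polynomial of degree $12d$. By Leibniz's rule, all coefficients then follow from a bounded number of FFTs over the cells of $2Q$. A bounded number of further FFTs gives the Taylor polynomials of degree $12d$ of the thresholded sum at the cell centers. This piecewise polynomial is the candidate actually used. The cost is $\mathcal O(h^{-d}\ell)=\mathcal O(n)$ per side length.

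If $2Q\subset\Omega$, Proposition 2.1 and (1) give $\|y\|_{L^2(2Q)}\lesssim1$ with overwhelming probability. Soft thresholding is $1$-Lipschitz, so the two substitutions change the candidate uniformly by $\mathcal O((h\bar m)^{12d}\bar m^{2d})=\mathcal O(1/n)$.

All validation errors are computed in $\mathcal O(n)$ operations per side length. The best partition is then found by dynamic programming on the dyadic tree. The total cost is $\mathcal O(n\ell)$.

**Selection.** Condition on the first block. For a competitor $g$, put
$$\Delta(g)=\|g-f^\star\|^2_{L^2(\mathbb P_X)},\qquad W(g)=(Y-g(X))^2-(Y-f^\star(X))^2.$$
Let $\mu=1/(4\ell^2)$. By (ii) and $|g-f^\star|\le2\ell$,
$$\mathbb Ee^{-\mu W(g)}\le\mathbb Ee^{-3\mu(g-f^\star)^2(X)/4}\le e^{-\mu\Delta(g)/2}.$$
There are at most $C^N$ competitors with $N$ cubes, and $\sum_{N\ge1}C^Ne^{-\ell N/4}\le1$. Writing $\bar W$ for the validation average, Jensen's inequality gives
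$$\mathbb E\sup_g\big(\Delta(g)/2-\bar W(g)-\ell^3|\mathcal P|/n\big)\le0.$$
Consequently, for every competitor $g$,
$$\mathbb E\Delta(\hat f_n)\le2\Delta(g)+2\ell^3|\mathcal P|/n.\tag{4}$$

**A competitor.** Starting from $[0,1]^d$, split a cube whenever its side exceeds $1/\Lambda$ and its closed double meets $\partial\Omega$. Since $\Omega$ is Lipschitz, the resulting Whitney partition has $\mathcal O(\rho^{1-d})$ cubes of each side $\rho$, and $\mathcal O(\Lambda^{d-1})$ cubes in total. Use the Fourier candidate when $2Q\subset\Omega$, and the polynomial candidate otherwise. Windows satisfying (2) on Whitney cubes are also used by Israel and Mayeli (2024).

For the polynomial candidates we use Theorem 11.3 of Györfi et al. (2002). It states that least squares over a linear space of dimension $D$, clipped at a level $\ell\ge\|f^\star\|_\infty$, has risk at most $C\max(\sigma^2,\ell^2)D(1+\log n)/n$ plus eight times the squared approximation error. Apply it to the responses $Y\mathbf 1_Q(X)$. The cubes concerned either miss $\Omega$ or have side at most $1/\Lambda$. By the Bramble–Hilbert lemma, applied to a Sobolev extension of $f^\star$, they contribute in total
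$$\mathcal O(\Lambda^{-2s}+\ell^3\Lambda^{d-1}/n).\tag{5}$$

Now let $2Q\subset\Omega$, and write $\theta_k=\theta_k(f^\star)$. On $Q$, we have $f^\star=\sum_k\theta_ke_k$. With overwhelming probability, $|\theta_k(z)|\le\tau$ for all $\|k\|_\infty\le\bar m\rho$. The thresholded coefficient is then within $|\theta_k(b)|+\min(|\theta_k|,2\tau)$ of $\theta_k$. By Parseval's identity, the squared error on $Q$ is at most a constant times
$$\|b\|^2_{L^2(2Q)}+n^{-2}+\sum_{\|k\|_\infty\le\bar m\rho}\min(|\theta_k|^2,\tau^2)+\sum_{\|k\|_\infty>\bar m\rho}|\theta_k|^2.\tag{6}$$

**Regular frequencies.** Put $p(k)=P(\pi k/\rho)$ and $T=C_1\ell^2$, with $C_1$ large. Call $k$ *regular* if
$$\sum_{\beta\ne0}T^{|\beta|}|\partial^\beta p(k)|\le|p(k)|.$$
The first part of the next lemma uses the classical relation between such ratios and the distance to the complex zeros (Hörmander, 1983, Section 11.1).

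**Lemma A.1.** *The following hold uniformly over nonzero operators $\mathcal D$ of order at most $r$.*

*(a) For $N\ge1$, at most $CTN^{d-1}$ frequencies with $\|k\|_\infty\le N$ are not regular.*

*(b) If $\mathcal K$ is a set of at most $n$ regular frequencies on which $|p|>t/2$, then*
$$\sum_{k\in\mathcal K}|\theta_k|^2\lesssim t^{-2}\|\mathcal Df^\star\|^2_{L^2(2Q)}+n^{-1}\|f^\star\|^2_{L^2(2Q)}.$$

*Proof.* (a) The polynomial $p$ has at most $r(2N+1)^{d-1}$ lattice zeros in the box. Let $p(k)\ne0$. Suppose that, for every $v\in\{0,\dots,r\}^d\setminus\{0\}$, the polynomial $\zeta\mapsto p(k+\zeta v)$ has no complex zero with $|\zeta|\le C_2T$. Factoring it gives
$$|p(k+Tv)/p(k)-1|\le(1+1/C_2)^r-1.$$
The coefficients of a polynomial of degree at most $r$ are bounded by a constant times its maximum on $\{0,\dots,r\}^d$. Apply this to $v\mapsto p(k+Tv)/p(k)-1$. For $C_2$ large, it shows that $k$ is regular.

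Every other irregular $k$ therefore lies, for some $v$, within $C_2T$ steps of a complex zero on a line $k+\mathbb Zv$ along which $p$ does not vanish identically. Each such line contains $\mathcal O(T)$ of these points. For each $v$, only $\mathcal O(N^{d-1})$ lines meet the box.

(b) Rescale $2Q$ to $[-1,1]^d$ and put $\mathsf D=\nabla/(i\pi)$. For regular $k$, write $p(k-\mathsf D)=p(k)(I-E)$. The operator $E^j$ has the form $\sum c_\beta\mathsf D^\beta$, with $j\le|\beta|\le rj$ and $\sum T^{|\beta|}|c_\beta|\le1$. Put $N_1=\lceil\ell\rceil$. By (2), if $C_1$ is large,
$$\|E^j\chi\|_{C^{d+1}}\lesssim e^{-j}\qquad(0\le j\le N_1).$$
Hence $\chi_k=\sum_{j<N_1}E^j\chi$ is bounded in $C^{d+1}$ and supported in $\operatorname{supp}\chi$. It satisfies
$$\chi=p(k)^{-1}p(k-\mathsf D)\chi_k+E^{N_1}\chi.$$
Integration by parts yields
$$\theta_k=\frac1{p(k)}\int(\mathcal Df^\star)\,\chi_k\,\overline{e_k}+\mathcal O\big(n^{-1}\|f^\star\|_{L^2(2Q)}\big),$$
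where $\chi_k$ is transported back to $2Q$. The $j$-th Fourier coefficient of $\chi_k$ is $\mathcal O((1+|j|)^{-d-1})$, uniformly in $k$. By Young's convolution inequality, the squared moduli of the integrals sum to at most $C\|\mathcal Df^\star\|^2_{L^2(2Q)}$. ∎

**High frequencies.** Fix $m$ and $t$. We may assume $m\le\Lambda$, since $V$ increases with $m$ and the bound already contains $\Lambda^{-2s}$. Put $N=\max(T,m\rho/(2\pi))$. Then $N\le\bar m\rho$.

Let $f_Q$ be the $L^2(2Q)$ projection of $f^\star$ onto the polynomials of degree less than $s$. The Bramble–Hilbert lemma gives
$$\sum_{\|k\|_\infty>N}|\theta_k(f^\star-f_Q)|^2\lesssim(\rho/N)^{2s}|f^\star|^2_{H^s(2Q)}.$$
For $f_Q$, integrate by parts $\lceil\ell\rceil$ times and use (2) and $N\ge T$. This bounds the corresponding sum by $Cn^{-2}\|f_Q\|^2$. Thus
$$\sum_{\|k\|_\infty>N}|\theta_k|^2\lesssim m^{-2s}|f^\star|^2_{H^s(2Q)}+n^{-2}\|f^\star\|^2_{L^2(2Q)}.\tag{7}$$

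**Conclusion.** In (6), we pay $\tau^2$ for each frequency in the following three groups.

- There are $\mathcal O(\ell^{2d})$ frequencies with $\|k\|_\infty\le T$.
- There are $\mathcal O(\ell^2(\Lambda\rho)^{d-1})$ irregular frequencies with $T<\|k\|_\infty\le N$, by Lemma A.1(a).
- There are $\mathcal O(\rho^dV(m,t))$ regular frequencies with $T<\|k\|_\infty\le N$ and $|p(k)|\le t/2$. Indeed, the unit cubes around them are disjoint, lie in $\{\|\cdot\|_\infty\le m\rho/\pi\}$, and satisfy $|p|\le t$ by regularity.

Lemma A.1(b) and (7) control all other frequencies. Now sum over $Q$. The doubled cubes have overlap $\mathcal O(\ell)$, and $\|b\|^2\lesssim h^d\lesssim\ell^2/n$. The total is at most a constant times
$$\tau^2\big(\ell^{2d}\Lambda^{d-1}+V(m,t)\big)+\ell\big(m^{-2s}+\delta^2/t^2\big).$$
Together with (4) and (5), this proves the inequality. When $\delta=0$, take $m=\Lambda$ and let $t\to0$. ∎

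### A.3 Counting approximate solutions

In this subsection, $L$ has real coefficients bounded in $C^{k_0}(\bar\Omega)$, where $k_0=k_0(d,r)$ is large, and its principal symbol satisfies (v). The first lemma is a version of the commutator estimate of Hörmander (1955).

**Lemma A.2.** *There are $\delta_0,C>0$ such that $\|w\|\le C\|Lw\|_{H^{1-r}(\mathbb R^d)}$ for every smooth $w$ compactly supported in a cube of side at most $\delta_0$ contained in $\Omega$.*

*Proof.* Center the cube at the origin. Extend the coefficients, and make them constant outside a small fixed ball, so that (v) holds on $\mathbb R^d$ with $c_0/2$. We use the standard boundedness, adjoint, composition and parametrix results for pseudodifferential operators (Hörmander, 1985, Section 18.1). Their constants involve only finitely many derivatives of the symbols. By mollification, we may therefore assume that the coefficients are smooth.

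Let $A$ have the real symbol $a=(1+|\xi|^2)^{(1-r)/2}p(x,\xi)$. Then $\|Aw\|\lesssim\|Lw\|_{H^{1-r}}+\|w\|$. Let $A_j=i[A,x_j]$, which has symbol $\partial_{\xi_j}a$.

In a unit direction $\xi$, the gradient $\nabla_\xi a$ tends at infinity to $\nabla_\xi p+(1-r)p\,\xi$. By Euler's identity, the inner product of this vector with $\xi$ is $p$. Its norm is therefore at least $|\nabla_\xi p|/r$. Hence the system $(A_j)$ is elliptic of order zero, and
$$\|w\|^2\lesssim\sum_j\|A_jw\|^2+\|w\|^2_{H^{-1}}.$$

Splitting the Fourier integral at a large radius shows that $\|x_jw\|+\|w\|_{H^{-1}}\le\epsilon\|w\|$, where $\epsilon\to0$ as $\delta_0\to0$. Moreover,
$$\|A_jw\|^2=i\langle x_jw,A^*A_jw\rangle-i\langle Aw,x_jA_jw\rangle.$$
The operator $A^*A_j-A_jA$ has order zero, and $[x_j,A_j]$ has order $-1$. Thus $\|A_jw\|^2\lesssim\epsilon\|w\|(\|Aw\|+\|w\|)$. For small $\delta_0$, the terms in $\|w\|^2$ can be absorbed. ∎

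**Lemma A.3.** *Let $U\subseteq\Omega$ be a cube, and let $m\le n$ be such that $m\cdot\operatorname{side}(U)$ exceeds a large constant. Consider tuples $(v,e,(g_\beta)_{|\beta|<r})$, with $v\in H^s(U)$ and $e,g_\beta\in L^2(U)$, such that*
$$L(v-e)=\sum_{|\beta|<r}\partial^\beta g_\beta\quad\text{in }U.$$
*There are at most $C\ell^{2d}m^{d-1}$ linear forms in the tuple whose vanishing implies*
$$\|v\|\le C\Big(m^{-s}\|v\|_{H^s}+\|e\|+\sum_\beta\|g_\beta\|\Big).$$

*Proof.* Denote the quantity in parentheses by $Z$, and put $u=v-e$. By cutting $U$ into boundedly many cubes, we may assume that its side is at most $\delta_0$.

*Boundary layer.* Cover the points within $3/m$ of $\partial U$ by $\mathcal O(m^{d-1})$ disjoint subcubes of side comparable to $1/m$. On each, require $v$ to be orthogonal to the polynomials of degree less than $s$. The norm of $v$ on this layer is then $\mathcal O(Z)$.

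Let $\zeta$ be a smooth cutoff equal to $1$ at distance at least $3/m$ from $\partial U$ and to $0$ at distance at most $2/m$, with $|\partial^\beta\zeta|\lesssim m^{|\beta|}$.

*Smoothing.* Multiplying a dilate of $\chi$ by a suitable polynomial gives a kernel supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,s+r$. Let $\psi$ be this kernel rescaled to radius $1/m$, with integral $1$. Put $\psi_\beta(x)=x^\beta\psi(x)$ and $w=\zeta\,(\psi*u)$. Then
$$\|v\|\lesssim Z+\|w\|.\tag{8}$$

*Terms in which $\zeta$ is differentiated.* Consider the boundedly many functions $\partial^\alpha\psi_\beta*W$, with $|\alpha|,|\beta|\le r$ and $W$ equal to $u$ or one of the $g_{\beta'}$. By (2), their derivatives of order $N$ are bounded by $Cm^{r+d/2}(CmN^2)^N\|W\|$.

Take $N=\lceil(2r+d+1)\ell\rceil$. Cover $\operatorname{supp}\nabla\zeta$ by $\mathcal O(m^{d-1}N^d)$ cubes of side $c/(mN)$. Require all derivatives of order less than $N$ of these functions to vanish at the centers. This imposes $\mathcal O(\ell^{2d}m^{d-1})$ conditions. For small $c$, Taylor's formula bounds the functions on these cubes by
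$$Cm^{r+d/2}e^{-N}\|W\|\lesssim m^{-r-1}\|W\|.$$
Consequently, the terms below in which a derivative falls on $\zeta$ have total $L^2$ norm $\mathcal O(m^{-1}\|u\|+Z)$.

*The equation for $w$.* Expand each coefficient $a_\alpha$ to order $r$ inside the convolution. On $\operatorname{supp}\zeta$, this gives
$$L(\psi*u)=\sum_{|\beta|<r}\partial^\beta(\psi*g_\beta)-\sum_{|\alpha|\le r}\ \sum_{1\le|\beta|\le r}\frac{(-1)^{|\beta|}}{\beta!}(\partial^\beta a_\alpha)\,\partial^\alpha(\psi_\beta*u)+\mathcal O_{L^2}(m^{-1}\|u\|).$$
For the remainder, move the at most $r$ derivatives from $u$ onto the kernel, which carries a Taylor remainder of order $r+1$.

In the double sum, write $\alpha=\alpha'+\alpha''$ with $|\alpha'|\le r-1$ and $|\alpha''|\le1$. The kernel $\partial^{\alpha''}\psi_\beta$ has bounded $L^1$ norm and annihilates the polynomials of degree less than $s$. Therefore
$$\|\zeta\,(\partial^{\alpha''}\psi_\beta*u)\|\lesssim m^{-s}\|v\|_{H^s}+\|e\|.$$
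Multiply the equation by $\zeta$, and commute $\zeta$ with $L$, $\partial^\beta$ and $\partial^{\alpha'}$. The commutators are the terms controlled in the previous step. We obtain
$$\|Lw\|_{H^{1-r}}\lesssim Z+m^{-1}\|u\|.$$
Lemma A.2 and (8) give $\|v\|\lesssim Z+m^{-1}\|v\|$, and the last term is absorbed. ∎

### A.4 Proof of Theorem 4.1

We increase $s_0$ finitely many times, in terms of $d$ and $r$ only. In particular, by Sobolev embedding, the coefficients of $L$ have $\max(k_0,(r+3)/\gamma)$ bounded derivatives.

We use the standard spline approximation bound (Schumaker, 2007): every $w\in H^s(\Omega)$ has an approximant $\bar w\in\mathcal V$ with
$$\|w-\bar w\|_{H^j}\lesssim h^{s-j}\|w\|_{H^s}\qquad(0\le j\le s).$$
Write $y_i=f^\star+b_i+z_i$. All random bounds below hold with overwhelming probability.

**Pilot.** Let $\bar f$ be the spline approximant of $f^\star$, and put $v=\hat f_0-\bar f$. The normal equations give
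$$\|v\|^2+\lambda_0\|v\|^2_{H^s}=\langle y_0-\bar f,v\rangle-\lambda_0\langle\bar f,v\rangle_{H^s}.$$
The eigenvalues $\mu_j$ of the $H^s$ form on $\mathcal V$ satisfy $\mu_j\gtrsim j^{2s/d}$, so $\sum_j(1+\lambda_0\mu_j)^{-1}\lesssim n\lambda_0$. By (1) and Cauchy–Schwarz, the left-hand side is $\mathcal O(\ell^2\lambda_0)$. Since $\lambda_0^{1/2}\le\Lambda^{1/2-s}$, interpolation yields
$$\|w^\star\|_{H^s}\lesssim\ell,\qquad\|w^\star\|_{H^j}\lesssim\ell\Lambda^{j+1/2-s}\quad(0\le j\le s).\tag{9}$$
Condition on such a pilot. Let $\bar w$ be the spline approximant of $w^\star$. For $s\ge s_0$,
$$\|w^\star-\bar w\|_{H^r}\le\Lambda^{-s-3},\qquad\|\bar w\|_{H^s}\lesssim\ell.$$

**Each cube has a law that fits.** On $Q$, expand the coefficients of $L$ by Taylor's formula and round. This gives a law $\mathcal L_Q$ whose coefficients are uniformly within $C\Lambda^{-r-3}$ of those of $L$. By interpolation on $Q$,
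$$\|(L-\mathcal L_Q)u\|\lesssim\Lambda^{-r-3}\|u\|_{H^r(Q)}\lesssim\Lambda^{-3}\big(\|u\|+\Lambda^{-s}\|u\|_{H^s(Q)}\big).\tag{10}$$

Expanding $F$ around $Jf^\star$ gives
$$Lw^\star=-F(x,J\hat f_0)+\mathcal O(|Jw^\star|^2).$$
By (9) and Sobolev embedding, the remainder is $\mathcal O(\Lambda^{-s-3})$, and $J\hat f_0$ has a bounded Lipschitz constant. The vector $(x,J\hat f_0(x))$ therefore varies by $\mathcal O(\rho)$ on $Q$. By Taylor's formula for $F$, the function $-F(x,J\hat f_0)$ is uniformly within $C\Lambda^{-s-3}$ of some $g\in\mathcal G_Q$. Using $u=\bar w$ and this $g$ in (3), together with (9) and (10), we obtain
$$R_{Q,\mathcal L_Q}(w^\star)\lesssim\ell^2\Lambda^{-2s-1}.\tag{11}$$

**This law is not discarded.** The nonzero eigenvalues of $K_{Q,\mathcal L_Q}$ are $(1+\mu'_j)^{-1}$, where the $\mu_j'$ are the eigenvalues on $\mathcal V|_Q$ of the form
$$\operatorname{pen}(u)=\Lambda^2\operatorname{dist}(\mathcal L_Qu,\mathcal G_Q)^2+\Lambda^{-2s-1}\|u\|^2_{H^s(Q)}.$$
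Impose the boundedly many conditions $\mathcal L_Qu\perp\mathcal G_Q$. Apply Lemma A.3 on $Q$ with $m=\Lambda^{1+2/s}$, $v=u$, $e=0$ and $g_0=Lu$. With (10), it gives $\|u\|^2\lesssim\Lambda^{-2}\operatorname{pen}(u)$ on a subspace of codimension $\mathcal O(\ell^{2d}m^{d-1})$. By the min-max principle,
$$\operatorname{tr}K_{Q,\mathcal L_Q}^2\lesssim\ell^{2d}\Lambda^{(d-1)(1+2/s)}+\Lambda^{-4}\dim\mathcal V.$$
For $s\ge s_0$ and large $n$, this is less than $\Lambda^{d-1/2}$.

**Tests.** Take two laws on $Q$ that were not discarded. Denote their smoothers by $K,K'$, their scores by $\Gamma,\Gamma'$, and their misfits at $w^\star$ by $R,R'$. The noiseless part of $\Gamma-\Gamma'$ is $R'-R$. There are three kinds of error terms.

- Since $\|w^\star-Kw^\star\|_{L^2(Q)}^2\le R$, we have $|\langle z_i,(K-K')w^\star\rangle|\le\tau(\sqrt R+\sqrt{R'})$ for $i=1,2$.
- Conditioning on $z_2$ and using (1),
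$$|\langle z_1,Kz_2\rangle|\le\tau^2\Lambda^{(2d-1)/4}\le\ell^2\Lambda^{-2s-1/4},$$
and likewise for $K'$. The last inequality uses $d\ge2$.
- The terms containing $b_1$ or $b_2$ are $\mathcal O(h^s\ell\Lambda^{1/2-s})=\mathcal O(\Lambda^{-2s-1})$.

There are polynomially many laws. Thus, simultaneously for all pairs,
$$|\Gamma-\Gamma'-(R'-R)|\le\tfrac14(R+R')+C\ell^2\Lambda^{-2s-1/4}.$$
Take one of the two laws to be $\mathcal L_Q$ and use (11). It follows that $\mathcal L_Q$ is accepted, and that every accepted law has $R\le3\Lambda^{-2s-1/5}$. Since $R_{Q,\mathcal L}$ is a nonnegative quadratic form bounded by $\|\cdot\|^2$, we deduce that
$$\langle\bar w,M(\omega)\bar w\rangle\lesssim\ell^2\Lambda^{-2s}\qquad\text{for every }\omega.\tag{12}$$

**A mixture with small effective dimension.** Let $\omega^\star$ be uniform on the pairs $(Q,\mathcal L_Q)$. For $v\in\mathcal V$, let $(u_Q,g_Q)$ be the minimizer in (3) for $R_{Q,\mathcal L_Q}(v)$. It depends linearly on $v$. Impose $g_Q=0$ for every $Q$, which amounts to $\mathcal O(\rho^{-d})$ conditions. Put
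$$e_Q=v-u_Q,\qquad Z^2=\sum_QR_{Q,\mathcal L_Q}(v).$$
By (3), (10) and the bounded overlap of the cubes,
$$\sum_Q\|e_Q\|^2\le Z^2,\qquad\sum_Q\|Lu_Q\|^2\lesssim Z^2+\Lambda^{-6}\|v\|^2.$$

Choose a smooth partition of unity $(\varphi_Q)$ on $\bar\Omega$, subordinate to the cubes, with $|\partial^\beta\varphi_Q|\lesssim\rho^{-|\beta|}$. Put $e=\sum_Q\varphi_Qe_Q$. Since $\sum_Q[L,\varphi_Q]=0$,
$$L(v-e)=\sum_Q\varphi_QLu_Q-\sum_Q[L,\varphi_Q]e_Q.$$
Each commutator has the form $\sum_{|\beta|<r}\partial^\beta(c_\beta\,\cdot)$, with $c_\beta$ supported in $Q$ and $|c_\beta|\lesssim\rho^{-r}$. Apply Lemma A.3 on $\Omega$ with $m=\Lambda$, and absorb the term $\Lambda^{-3}\|v\|$. On a subspace of $\mathcal V$ of codimension $\mathcal O(\ell^{2d}\Lambda^{d-1})$, we get
$$\|v\|^2\lesssim\Lambda^{-2s}\|v\|^2_{H^s}+\rho^{-2r}Z^2\lesssim\langle v,M(\omega^\star)v\rangle.$$
The last step holds because there are at most $\rho^{-d}$ cubes and $\rho^{-d-2r}\lesssim\Lambda^{1/8}$.

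All but $\mathcal O(\ell^{2d}\Lambda^{d-1})$ eigenvalues of $M(\omega^\star)$ therefore exceed a positive constant. Since $\nu\ge\ell^2$,
$$\Psi(\hat\omega)\le\Psi(\omega^\star)+1\lesssim\ell^{2d}\Lambda^{d-1}.\tag{13}$$

**Risk.** Put $H=(I+M(\hat\omega))^{-\nu}$. This operator is independent of the last block. The error is at most
$$\|(I-H)\bar w\|+2\|w^\star-\bar w\|+\|b_3\|+\|H\Pi z_3\|.$$
The two middle terms are $\mathcal O(\Lambda^{-s})$. Since $(1-(1+x)^{-\nu})^2\le\nu x$ for $x\ge0$, (12) bounds the square of the first term by $C\ell^4\Lambda^{-2s}$. By (1) and (13), the square of the last is at most
$$\tau^2\Psi(\hat\omega)\lesssim\ell^{2d+2}\Lambda^{d-1}/n.$$
This proves the risk bound.

**Complexity.** The four grid estimators cost $\mathcal O(n)$. There are at most $\Lambda^{C(d,r)}$ laws. All the matrices involved have size $\mathcal O(\Lambda^{d+1/2})$, and their entries are obtained from integrals of piecewise polynomials of bounded degree by Gaussian elimination. The smoothness $s$ affects constant factors in these costs, but not the exponents of $\Lambda$.

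The function $\Psi$ is convex, being the trace of a convex function of an affine matrix. Along any segment of the simplex, $M(\omega)$ changes by at most $\Lambda^{1/5}$ in operator norm. Hence the second derivative of $\Psi$ along the segment is at most
$$C_\Psi=2\nu(2\nu+1)\Lambda^{2/5}\dim\mathcal V.$$
After $j$ iterations, the Frank–Wolfe algorithm has error at most $2C_\Psi/(j+2)$ (Jaggi, 2013, Theorem 1). Each iteration requires only inverses, products and traces of these matrices.

Everything after the grid estimators therefore costs $\mathcal O(\Lambda^{C'(d,r)})$. This is $\mathcal O(n)$ as soon as $2s+d-1\ge C'(d,r)$. ∎

### A.5 Proof of Proposition 5.1

**Part (a).** Let $P_r$ be the leading homogeneous part of $P$. After relabeling the coordinates, there is a nonzero $\xi'\in\mathbb R^{d-1}$ for which $P_r(\xi',\cdot)$ is not constant. Fix one of its complex roots.

By Rouché's theorem, there is $c_1\in(0,|\xi'|/2)$ with the following property. For large $m$ and every $k\in2\pi\mathbb Z^{d-1}$ with $|k/m-\xi'|\le c_1$, the polynomial $P(k,\cdot)$ has a root $\zeta_k=\mathcal O(m)$. Let $u_k$ be the $L^2$-normalized real part of $\exp(i\langle(k,\zeta_k),x\rangle)$.

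These are $D\asymp m^{d-1}$ exact solutions. Their frequencies in the first $d-1$ variables are distinct, and no two are opposite. They are therefore orthogonal in both $L^2$ and $H^s$, and $\|u_k\|_{H^s}\lesssim m^s$.

Consider the functions $\sigma n^{-1/2}\sum_k\omega_ku_k$ with $\omega\in\{0,1\}^D$. They satisfy (iii) when $m$ is a small multiple of $\Lambda$. Neighboring hypotheses have Kullback–Leibler divergence $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $cD/n\asymp\Lambda^{-2s}$.

**Part (b).** We use the fact that the risk of a linear estimator depends on a prior only through its second moments (Donoho et al., 1990). Put $m=n^{1/(2s+d)}$. Consider the vectors $k=(k_1,k')\in2\pi\mathbb Z^d$ with positive entries, $m\le|k'|\le2m$ and $|k'|\le k_1\le2|k'|$. There are $D\asymp m^d$ of them.

The functions $u_k=\sqrt2\cos\langle k,x\rangle$ are orthonormal, and $u_k$ solves the wave equation with $a=k_1/|k'|$. For $t=cm^{-s}$ with $c$ small, each $tu_k$ satisfies (iii).

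The average risk of a linear estimator over the functions $tu_k$ equals its Bayes risk under the prior $\sum_k\theta_ku_k$ with $\theta\sim\mathcal N(0,t^2I/D)$. Let $\Phi$ be the design matrix of the $u_k$ on all $4n$ observations, so that $\mathbb E\Phi^\top\Phi=4nI$. The Bayes risk is at least the expected trace of the posterior covariance. By Jensen's inequality,
$$\mathbb E\operatorname{tr}\big(Dt^{-2}I+\sigma^{-2}\Phi^\top\Phi\big)^{-1}\ge\frac D{Dt^{-2}+4n/\sigma^2}\gtrsim n^{-2s/(2s+d)}.\qquad∎$$
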